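# Allocating Scarce Resources using Weighted Lotteries: The Value of Negative Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted lottery gives each resource to a waiting recipient with probability proportional to a score. The score must be nonnegative, but the terms that make it up need not be. This paper asks what an authority gains by using negative points. We work in the steady state of the fluid model of Gilmour, Jaillet, and Trichakis, with scarce resources and nonnegative rewards. The authority may design any scoring rule with $K$ terms, each the product of a recipient attribute and a resource attribute. Without fairness constraints negative points gain nothing, and with $m$ linear fairness constraints they save at most $m$ terms. Our main result covers arbitrary constraints on the rates at which recipient types are served. Every $K$-term rule can be replaced by a $K$-term rule without negative points that has the same service rates and loses a factor of at most $82\sqrt K$ in reward, whatever the number of types. The exponent is best possible: on some instances a factor of order $\sqrt K/\log^2K$ must be lost, even if polynomially many terms are allowed. We also prove that the lottery has a unique steady state, which had been left open.

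## 1. Introduction

An authority that distributes organs, housing or medicine often publishes a points system. Under a *priority* mechanism, a resource goes to the recipient with the most points. Under a *lottery* mechanism, points act as tickets in a random draw. Gilmour, Jaillet, and Trichakis (n.d.) give a fluid model of both mechanisms and optimize the weights of a linear scoring rule within it.

Their lottery formulation requires every total score to be nonnegative, but places no sign restriction on the weights or properties. A rule may therefore award points for one thing and deduct them for another. Deductions can be awkward to defend, since they take tickets away from a recipient, and an authority might prefer a rule that only awards bonuses. This leads to the question we study: how much reward is lost by giving up negative points, if the rule is not allowed to become longer?

The question needs a measure of length. If any function of a recipient-resource pair counted as one property, every matrix of scores would be a one-property rule. We count *terms*, where a term is a recipient attribute multiplied by a resource attribute, such as time on dialysis multiplied by a donor quality index. The authority is free to define the attributes.

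The answer depends on ex-post fairness. If only the reward matters, negative points are worthless. If each recipient type must receive a prescribed share of the resources, they can multiply the reward of a $K$-term rule by $K^{1/2-o(1)}$, and never by more than $O(\sqrt K)$. The deduction that achieves this can be as simple as subtracting one constant from every score, which would have no effect under the priority mechanism.

### 1.1. Contributions

In Section 2 we recall the model and prove that its steady state is unique. We then identify the allocations produced by $K$-term rules with matrices of rank at most $K$, and those produced without negative points with matrices of nonnegative rank at most $K$.

Section 3 shows that, without fairness constraints, the best $K$-term lottery is exactly as good as the best shortlist of $K$ recipient types. With $m$ linear constraints, $K+m$ bonus terms can match any $K$-term rule.

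Section 4 contains the main result. An exchange heuristic removes the negative points from any $K$-term rule, preserves the number of terms and every service rate, and loses a factor of at most $82\sqrt K$. Section 5 shows that this is tight up to a factor $O(\log^2K)$, and that polynomially many types suffice to force a loss of $K^{1/2-\epsilon}$ for each fixed $\epsilon>0$. Proofs are in the appendices.

### 1.2. Related Literature

Bertsimas, Farias, and Trichakis (2013) choose weights for a priority rule subject to fairness targets. Gilmour et al. (n.d.) treat both priority and lottery rules for a given list of properties. They prove that a lottery steady state exists and support its uniqueness numerically. Neither paper studies the role of signs.

By Section 2, designing a lottery with fixed service rates and no negative points is a *low-rank optimal transport* problem in the sense of Forrow et al. (2019) and Scetbon, Cuturi, and Peyré (2021), who constrain the nonnegative rank of a coupling. Scetbon and Cuturi (2022) and Halmos, Liu, Gold, and Raphael (2024) bound the additive loss against the unconstrained optimum, in terms of the number of points or their geometry. Our benchmark is the optimum under an *ordinary* rank constraint. We know of no earlier multiplicative bound against this benchmark that depends on $K$ alone.

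The gap between rank and nonnegative rank is central to the study of extended formulations (Yannakakis, 1991; Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015). The closest precedent for Section 5 is Fawzi (2021), who combines squared inner products with hypercontractivity to bound polyhedral approximations of the semidefinite cone. We use the same two ingredients to bound a reward under prescribed marginals.

Section 3 adapts an extreme-point argument from the theory of communication channels. Frenkel (2022, Proposition 1.1 and Theorem 1.2), following Dall'Arno, Brandsen, Tosini, Buscemi, and Vedral (2017), shows that a stochastic matrix of rank $K$ is a mixture of stochastic matrices with at most $K$ nonzero rows. Section 4 uses three known tools: the design theorem of Kiefer and Wolfowitz (1960), a classical bound on the row maxima of a stochastic matrix (see Lavi, 2026, for its history), and the rank-one completion step of Altschuler, Weed, and Rigollet (2017).

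## 2. Allocating Resources with a Weighted Lottery

This section sets out the model and restates the design problem in terms of matrices.

### 2.1. Fluid Model

There are $I$ recipient types and $J$ resource types. Recipients of type $i$ arrive at rate $\lambda_i>0$ and each leaves unserved at rate $q_i>0$. Resources of type $j$ arrive at rate $\mu_j>0$, and we choose the unit of time so that $\sum_j\mu_j=1$. A match between types $i$ and $j$ earns $R_{ij}\ge0$.

A *score matrix* is a nonnegative matrix $\mathbf s\in\mathbb R^{I\times J}$ with no zero column. A *steady state* consists of queue lengths $L_i\ge0$ and allocation fractions $x_{ij}$ such that

$$x_{ij}=\frac{s_{ij}L_i}{\sum_l s_{lj}L_l},\qquad q_iL_i=\lambda_i-\sum_j\mu_jx_{ij},\tag{1}$$

with all denominators positive.

**Assumption 1** (Scarce Resources). *$\lambda_i>1$ for every recipient type $i$.*

Gilmour et al. require that no available rule overdraws a queue. Our rules can send every resource to one type, so Assumption 1 is the strict form of their requirement. It is in force throughout, except in the first sentence of the next result.

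**Proposition 1** (Unique Steady State). *For any positive rates, a score matrix has at most one steady state. Under Assumption 1 it has exactly one.*

A proof is given in Appendix A. We describe the steady state by its *flow* $\pi_{ij}=\mu_jx_{ij}$. The reward is $\langle\mathbf R,\boldsymbol\pi\rangle=\sum_{i,j}R_{ij}\pi_{ij}$, and the *service rate* of type $i$ is $a_i=\sum_j\pi_{ij}$. The service rate determines both the queue length $L_i$ and the probability $a_i/\lambda_i$ that a recipient is ever served.

### 2.2. Terms of a Scoring Rule

**Definition 1** ($K$-Term Rule). *A $K$-term rule is a score matrix of the form*

$$s_{ij}=\sum_{k=1}^K w_k\,u_{ik}v_{jk},$$

*where $w_k$, $u_{ik}$ and $v_{jk}$ are real numbers. The rule is* bonus-only *if all of these numbers are nonnegative.*

This is a linear scoring rule with properties $f_{ijk}=u_{ik}v_{jk}$. For instance, if $u_i$ and $v_j$ are the ages of a patient and a donor and $C$ is large enough, then $C-(u_i-v_j)^2$ is a three-term rule that deducts points for an age mismatch.

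Call a nonnegative matrix of rank at most one a *pool*. As a flow, a pool matches a group of recipients with a group of resources at random. The *nonnegative rank* of a matrix is the least number of pools that sum to it.

**Proposition 2** (Characterization of Flows). *Let $\boldsymbol\pi\ge\mathbf 0$ have column sums $\boldsymbol\mu$. It is the flow of a $K$-term rule if and only if its rank is at most $K$. It is the flow of a bonus-only $K$-term rule if and only if its nonnegative rank is at most $K$.*

The proof is also in Appendix A. We can now state the authority's problem, for a nonempty set $\mathcal A$ of probability vectors that it regards as fair service rates.

**Problem 1** (Lottery Design).

$$z_K=\sup\left\{\langle\mathbf R,\boldsymbol\pi\rangle:\ \boldsymbol\pi\text{ is the flow of a $K$-term rule with }\mathbf a\in\mathcal A\right\}.\tag{2}$$

We write $z_K^+$ for the same supremum over bonus-only rules. The *value of negative points*, $G(K)$, is the supremum of $z_K/z_K^+$ over all instances and sets $\mathcal A$ with $z_K>0$.

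## 3. Allocation with Few Fairness Constraints

This section shows that negative points matter little unless there are many more fairness constraints than terms. Both results are proved in Appendix B.

**Proposition 3** (Few Constraints). *Fix $m\ge0$ linear functions of the flow and a $K$-term rule.*

1. *Some bonus-only $(K+m)$-term rule gives all $m$ functions the same values and earns at least the same reward.*
2. *If the functions depend only on the service rates, some bonus-only $K$-term rule gives them the same values and earns at least a fraction $(K-1)/(K+m)$ of the reward.*

When there are no constraints, the optimum has a simple description.

**Proposition 4** (Lotteries and Shortlists). *If $\mathcal A$ contains every probability vector, then*

$$z_K=z_K^+=\max_{S\subseteq[I],\ 1\le|S|\le K}\ \sum_j\mu_j\max_{i\in S}R_{ij}.\tag{3}$$

The right-hand side is a facility location problem. The greedy algorithm attains a fraction $1-1/e$ of its optimum (Cornuéjols, Fisher, & Nemhauser, 1977). It contains maximum coverage, so guaranteeing any larger constant fraction is NP-hard (Feige, 1998).

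**Example 1.** The number of terms limits a lottery far more than it limits a priority mechanism. Choose distinct angles $\omega_i\in[0,\pi/2]$, and let $i(j)$ be a recipient type with the highest reward for resource type $j$. The two-term bonus-only rule

$$s_{ij}=\cos\omega_i\cos\omega_{i(j)}+\sin\omega_i\sin\omega_{i(j)}$$

ranks $i(j)$ strictly first, so it earns the largest possible reward under priority allocation. If $I=J\ge K$, $\mu_j=1/I$ and $\mathbf R$ is the identity, that reward is $1$. By Equation (3), the best $K$-term lottery earns $K/I$.

## 4. Removing Negative Points under Service Quotas

A natural fairness requirement is that all types have the same probability of being served. This imposes one constraint per type, so the guarantee in Proposition 3 deteriorates as $I$ grows. Our main result is a guarantee that does not involve the number of types.

**Proposition 5** (Upper Bound). *For every $K$-term rule, there is a bonus-only $K$-term rule with the same service rates that earns at least a fraction $1/(82\sqrt K)$ of its reward. Given the flow of the first rule, the second can be found with a number of arithmetic operations and comparisons polynomial in $I$, $J$ and $K$.*

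### 4.1. Exchange Heuristic

Let $\boldsymbol\pi$ be the given flow, with service rates $\mathbf a$ and reward $W$. If $K=1$ or $W=0$, the single pool $\mathbf a\boldsymbol\mu^\intercal$ suffices. We therefore take $K\ge2$ and $W>0$, and discard types with $a_i=0$. Define

$$h_{ij}=\frac{\pi_{ij}}{a_i\mu_j},\qquad \xi_i=\max_jh_{ij},\qquad\zeta_j=\max_ih_{ij}.\tag{4}$$

The heuristic maintains a *partial flow* $\mathbf P$. This is a sum of $K-1$ pools, with row sums at most $\mathbf a$ and column sums at most $\boldsymbol\mu$. A partial flow with reward $V=\langle\mathbf R,\mathbf P\rangle>0$ defines *prices*

$$\phi_i=\frac1{a_i}\sum_jR_{ij}P_{ij},\qquad\psi_j=\frac1{\mu_j}\sum_iR_{ij}P_{ij},\qquad\theta=\frac{2V}{K-1}.\tag{5}$$

These bound the cost of freeing a unit of recipient type $i$, a unit of resource type $j$, and one term of the rule.

For $\mathbf g\in\mathbb R_+^J$, write $\bar g=\sum_j\mu_jg_j$, and define the *surplus* of recipient type $i$ by

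$$e_i(\mathbf g)=\max\Big(0,\ \sum_j\mu_jg_j(R_{ij}-\phi_i-\psi_j)-\theta\|\mathbf g\|_\infty\Big).\tag{6}$$

We call $\mathbf g$ *profitable* if $\sum_ia_ie_i(\mathbf g)>\theta\bar g$.

**Lemma 1** (Exchange). *From a profitable vector one can construct a partial flow with reward at least $VK/(K-1)$.*

Only a short list of vectors needs to be tested. Define the positive *adjusted prices*

$$\Phi_i=\phi_i+\theta\xi_i,\qquad\Psi_j=\psi_j+\theta\zeta_j.\tag{7}$$

Divide the resource types into *bands* $B_1,B_2,\dots$ as follows. Let $t_\ell$ be the least value of $\Psi_j$ among the types not yet assigned, and put $B_\ell=\{j:t_\ell\le\Psi_j<2t_\ell\}$. Thus $t_{\ell+1}\ge2t_\ell$. The *test vectors* are the rows of $\mathbf h$ restricted to one band:

$$g^{r\ell}_j=h_{rj}\,\mathbb 1\{j\in B_\ell\},\qquad r\in[I].\tag{8}$$

The definition of a partial flow is symmetric in recipients and resources. Interchanging their roles gives a second family of test vectors, to which Lemma 1 also applies. There are at most $2IJ$ test vectors in total.

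**Definition 2** (Exchange Heuristic).

1. *Start with the partial flow that keeps one entry of $\boldsymbol\pi$, chosen to maximize $R_{ij}\pi_{ij}$.*
2. *While $V<W$ and some test vector is profitable, apply Lemma 1 and recompute the prices and test vectors.*
3. *Match the remaining recipient and resource capacity in one further pool.*

### 4.2. Analysis

Appendix C proves Lemma 1 and shows that this heuristic establishes Proposition 5. The argument charges the reward of each pair $(i,j)$ to the side with the higher adjusted price.

Consider the reward charged to recipient type $i$ if it received the resource mix of another type $r$. When no test vector is profitable, this is at most $7\Phi_i$ plus a surplus that is small on average over $i$. The bands are what keep this bound independent of how unequal the rates and prices are.

The difficulty is that the original flow corresponds to $r=i$, and a bound on average says little about the diagonal. The rank supplies the missing step. All the resource mixes lie in a space of dimension at most $K$, so one distribution over $r$ controls every mix to within a factor $\sqrt K$.

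## 5. When Negative Points Are Needed

This section shows that the exponent in Proposition 5 cannot be improved. In the instances below, $I=J$, all recipient types have the same arrival and attrition rates, and $\mathcal A$ requires $a_i=1/I$ for every $i$.

**Proposition 6** (Lower Bound).

1. *For all integers $K,N\ge3$, there is an instance with*
$$\frac{z_K}{z_N^+}\ge\frac{\sqrt K}{15\ln^2N}.$$
2. *For every $\epsilon\in(0,1/2)$ there is a constant $C$ such that, for infinitely many $K$, some instance with $I\le K^C$ has $z_K/z_K^+\ge K^{1/2-\epsilon}$.*

A proof is given in Appendix D. By the first part, bonus-only rules need $\exp(\Omega(K^{1/4}))$ terms to guarantee a constant fraction of the reward of $K$-term rules.

**Example 2.** Recipients and resources each carry $d$ binary markers, written $\mathbf u,\mathbf v\in\{-1,1\}^d$. The reward is multiplied by $1+\rho$ for each matching marker and by $1-\rho$ for each mismatch, where $0<\rho<1$.

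Award four points for every pair of markers that are both matched or both mismatched. This is a bonus-only rule with $d(d-1)$ terms. Now deduct $d(d-2)$ points from every score. What remains is

$$(\mathbf u^\intercal\mathbf v)^2=d+2\sum_{t<t'}(u_tu_{t'})(v_tv_{t'}),\tag{9}$$

a rule with $1+\binom d2$ terms. It serves all types equally and earns $1+(d-1)\rho^2$.

In contrast, a bonus-only $N$-term rule that serves all types equally earns at most $N^{2\rho}$, whatever attributes it uses. For $\rho=1/\ln N$ this is $e^2$. Exact parity is not essential: allowing each type up to $N$ times its share raises the bound only to $e^3$.

Propositions 5 and 6 together answer the question posed in the introduction.

**Corollary 1** (Value of Negative Points). *For every $K\ge3$,*

$$\frac{\sqrt K}{15\ln^2K}\le G(K)\le82\sqrt K.$$

## 6. Discussion and Conclusions

We have compared weighted lotteries with and without negative points, for rules built from a fixed number of freely designed product terms. Negative points gain nothing without fairness constraints. For $K\ge2$, they gain at most a constant factor under $O(K)$ linear constraints on service rates. Under arbitrary constraints on service rates, their worst-case value is $\sqrt K$ up to logarithmic factors.

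These results have limits. The exchange heuristic creates new attributes, so it does not apply when the list of properties is fixed, and the attributes it creates may be hard to interpret. The lower bound is asymptotic and relies on rare matches of high value. It does not predict a large gain for a short rule on real data.

Two questions remain open. The first is whether the factor $\log^2K$ in Corollary 1 can be removed. The second is how many constraints a large gain requires. Proposition 3 shows that a gain of $K^{1/2-\epsilon}$ needs $\Omega(K^{3/2-\epsilon})$ linear constraints on service rates, while our construction uses a much larger power of $K$.

## A. The Steady State

*Proof of Proposition 1.* In a steady state every $L_i$ is positive, because $L_i=0$ would give $x_{ij}=0$ for all $j$ and hence $q_iL_i=\lambda_i>0$.

For uniqueness we use a maximum-ratio comparison of the kind familiar from matrix scaling. Let $(\mathbf L,\mathbf x)$ and $(\mathbf L',\mathbf x')$ be steady states, and let $i$ attain $t=\max_lL'_l/L_l$. For every $j$,

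$$x'_{ij}=\frac{s_{ij}\,tL_i}{\sum_ls_{lj}L'_l}\ge\frac{s_{ij}\,tL_i}{t\sum_ls_{lj}L_l}=x_{ij}.$$

Equation (1) then gives $L'_i\le L_i$, so $t\le1$ and $\mathbf L'\le\mathbf L$. By symmetry $\mathbf L'=\mathbf L$, and so $\mathbf x'=\mathbf x$.

Existence follows as in Gilmour et al. Under Assumption 1, every column-stochastic $\mathbf x$ gives positive queue lengths through the second equation in (1). Substituting them into the first defines a continuous map from the column-stochastic matrices to themselves, and Brouwer's theorem gives a fixed point. □

*Proof of Proposition 2.* A score matrix is a $K$-term rule exactly when its rank is at most $K$, and a bonus-only $K$-term rule exactly when its nonnegative rank is at most $K$. By Equation (1), the flow is obtained by multiplying the rows and columns of $\mathbf s$ by positive numbers. This preserves both ranks.

Conversely, given $\boldsymbol\pi$, put $L_i=(\lambda_i-a_i)/q_i>0$ and $s_{ij}=\pi_{ij}/L_i$. Then $\mathbf s$ is a score matrix with the same two ranks as $\boldsymbol\pi$, and $x_{ij}=\pi_{ij}/\mu_j$ solves Equation (1). By Proposition 1 this is its only steady state. □

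## B. Shortlists

*Proof of Proposition 3.* Let $\boldsymbol\pi$ be the flow of the given rule, with its zero rows discarded. Consider the matrices $\operatorname{diag}(\mathbf t)\boldsymbol\pi$ with $\mathbf t\ge\mathbf 0$. Require their column sums to be $\boldsymbol\mu$, and the $m$ functions to take the same values as at $\boldsymbol\pi$.

These are linear equations in $\mathbf t$ whose coefficient matrix has rank at most $K+m$. The feasible set contains the all-ones vector, and it is bounded because $\sum_it_ia_i=1$. The reward is therefore maximized at a vertex, which has at most $K+m$ positive coordinates. The resulting matrix is a sum of at most $K+m$ pools, one for each nonzero row. Proposition 2 gives the first part.

For the second part, keep the $K-1$ nonzero rows of this matrix that earn the most, or all of them if there are fewer. They carry at least a fraction $(K-1)/(K+m)$ of its reward. Replace the remaining rows by the single pool with the same row and column sums. The service rates are unchanged, and the new pool earns a nonnegative reward. □

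*Proof of Proposition 4.* With $m=0$, the argument above replaces any flow of rank at most $K$ by one that has at most $K$ nonzero rows and earns at least as much. Hence $z_K$ is at most the maximum in Equation (3). Conversely, sending each resource type to its best type in $S$ gives a flow of nonnegative rank at most $|S|$. So that maximum is at most $z_K^+\le z_K$. □

## C. Exchange Heuristic Bound

We begin with two known facts, and include their short proofs.

**Lemma 2.** *$\sum_ia_i\xi_i\le K$ and $\sum_j\mu_j\zeta_j\le K$.*

*Proof.* We have $a_i\xi_i=\max_jx_{ij}$. Let $j(i)$ attain this maximum. The $I\times I$ matrix with entries $x_{i,j(i')}$ is column-stochastic and has rank at most $K$. It has at most $K$ nonzero eigenvalues, each of modulus at most one, so its trace $\sum_ia_i\xi_i$ is at most $K$. The second inequality is symmetric. □

**Lemma 3** (Kiefer & Wolfowitz, 1960). *Let $\mathbf h_1,\dots,\mathbf h_I$ span a nonzero space of dimension at most $K$. There is a probability vector $\mathbf p$ such that, for every vector $\mathbf y$,*

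$$\max_r(\mathbf y^\intercal\mathbf h_r)^2\le K\sum_rp_r(\mathbf y^\intercal\mathbf h_r)^2.$$

*Proof.* Work in the span, and choose $\mathbf p$ to maximize the determinant of $\mathbf M=\sum_rp_r\mathbf h_r\mathbf h_r^\intercal$. Differentiating $\log\det\mathbf M$ towards the point mass at $r$ gives $\mathbf h_r^\intercal\mathbf M^{-1}\mathbf h_r\le K$. By Cauchy–Schwarz, $(\mathbf y^\intercal\mathbf h_r)^2\le(\mathbf h_r^\intercal\mathbf M^{-1}\mathbf h_r)(\mathbf y^\intercal\mathbf M\mathbf y)$. □

*Proof of Lemma 1.* Let $A=\{i:e_i(\mathbf g)>0\}$ and $a(A)=\sum_{i\in A}a_i$. Since $\mathbf g$ is profitable, $A$ is nonempty and $\mathbf g\ne\mathbf 0$. Define a pool $\mathbf Q$ by

$$Q_{ij}=c\,a_i\mathbb 1\{i\in A\}\,\mu_jg_j,\qquad c=\frac1{\max(\bar g,\ a(A)\|\mathbf g\|_\infty)}.$$

Its row sums are $\alpha_ia_i$ and its column sums are $\beta_j\mu_j$, where $\alpha_i=c\bar g\,\mathbb 1\{i\in A\}$ and $\beta_j=c\,a(A)g_j$ both lie in $[0,1]$.

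Delete the pool of $\mathbf P$ with the least reward, multiply entry $(i,j)$ of each other pool by $(1-\alpha_i)(1-\beta_j)$, and add $\mathbf Q$. Scaled pools are still pools. Row $i$ now sums to at most $(1-\alpha_i)a_i+\alpha_ia_i=a_i$, and the columns are bounded in the same way. The result is therefore a partial flow.

The deletion loses at most $V/(K-1)=\theta/2$. Since $(1-\alpha_i)(1-\beta_j)\ge1-\alpha_i-\beta_j$, the scaling loses at most

$$\sum_{i,j}(\alpha_i+\beta_j)R_{ij}P_{ij}=\sum_i\alpha_ia_i\phi_i+\sum_j\beta_j\mu_j\psi_j=\sum_{i,j}Q_{ij}(\phi_i+\psi_j).$$

The reward of $\mathbf Q$, less this amount, is

$$\sum_{i,j}Q_{ij}(R_{ij}-\phi_i-\psi_j)=c\Big(\sum_ia_ie_i(\mathbf g)+\theta a(A)\|\mathbf g\|_\infty\Big)>c\,\theta\big(\bar g+a(A)\|\mathbf g\|_\infty\big)\ge\theta.$$

The net gain is at least $\theta/2=V/(K-1)$. □

*Proof of Proposition 5.*

**Step 1: termination and feasibility.** Initially $V\ge W/(IJ)$. Each exchange multiplies $V$ by at least $K/(K-1)\ge e^{1/K}$, so there are at most $\lceil K\ln(IJ)\rceil$ exchanges. Each takes polynomially many operations.

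At the end, let $\mathbf a'$ and $\boldsymbol\mu'$ be the unused row and column capacities. They have the same total $\delta$. If $\delta>0$, the last step adds the pool $\mathbf a'\boldsymbol\mu'^\intercal/\delta$. The output has row sums $\mathbf a$, column sums $\boldsymbol\mu$, nonnegative rank at most $K$ and reward at least $V$. The construction in the proof of Proposition 2 turns it into a bonus-only rule.

It remains to show that $W\le82\sqrt K\,V$ whenever no test vector is profitable.

**Step 2: a bound for every pair of recipient types.** For $i,r\in[I]$, define

$$Z_{ir}=\sum_{j:\,\Psi_j\le\Phi_i}\mu_jR_{ij}h_{rj},\qquad E_{ir}=\sum_\ell e_i(\mathbf g^{r\ell}).$$

No test vector is profitable, and $\sum_\ell\bar g^{r\ell}=\sum_j\mu_jh_{rj}=1$. Hence

$$\sum_ia_iE_{ir}\le\theta\qquad\text{for every }r.\tag{10}$$

For $j\in B_\ell$, both $\psi_j$ and $\theta h_{rj}$ are at most $\Psi_j<2t_\ell$. Equation (6) therefore gives

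$$\sum_{j\in B_\ell}\mu_jR_{ij}h_{rj}\le(\phi_i+2t_\ell)\,\bar g^{r\ell}+2t_\ell+e_i(\mathbf g^{r\ell}).$$

Sum this over the bands with $t_\ell\le\Phi_i$, which contain every $j$ with $\Psi_j\le\Phi_i$. The first terms on the right total at most $3\Phi_i$. The second terms total at most $4\Phi_i$, because each $t_\ell$ is at least twice the previous one. Since rewards are nonnegative,

$$0\le Z_{ir}\le7\Phi_i+E_{ir}.\tag{11}$$

**Step 3: using the rank.** The rows $\mathbf h_r$ of $\mathbf h$ span a space of dimension at most $K$. Take $\mathbf p$ from Lemma 3, and put

$$D_i=\max_rZ_{ir},\qquad\bar E_i=\sum_rp_rE_{ir},\qquad b_i=7\Phi_i.$$

We claim that

$$D_i\le\sqrt K\,b_i+2K\bar E_i.\tag{12}$$

We may assume $D_i>\sqrt K\,b_i$. Applying Equation (11) twice,

$$Z_{ir}^2\le Z_{ir}b_i+D_iE_{ir}\le b_i^2+b_iE_{ir}+D_iE_{ir}\le b_i^2+2D_iE_{ir}.$$

For fixed $i$, we have $Z_{ir}=\mathbf y^\intercal\mathbf h_r$ for a vector $\mathbf y$ that does not depend on $r$. Lemma 3 gives

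$$D_i^2\le K\sum_rp_rZ_{ir}^2\le Kb_i^2+2KD_i\bar E_i\le D_i\big(\sqrt K\,b_i+2K\bar E_i\big),$$

which proves Equation (12).

**Step 4: summing the charges.** Since $K\ge2$, we have $K\theta\le4V$. Equation (5) and Lemma 2 give $\sum_ia_i\Phi_i\le V+K\theta\le5V$. The vector $\mathbf p$ is the same for all $i$, so Equation (10) gives $\sum_ia_i\bar E_i\le\theta$. Therefore

$$\sum_{(i,j):\,\Psi_j\le\Phi_i}R_{ij}\pi_{ij}=\sum_ia_iZ_{ii}\le\sum_ia_iD_i\le(35\sqrt K+8)V.$$

Steps 2 to 4, with recipients and resources interchanged, give the same bound for the pairs with $\Phi_i\le\Psi_j$. Every pair belongs to at least one of the two sums. Hence

$$W\le(70\sqrt K+16)V\le82\sqrt K\,V.\qquad\square$$

## D. Lower Bound

We use the two-function form of the hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Chapters 9 and 10). Let $\mathbf u$ and $\mathbf v$ be independent and uniform on a cube $\{-1,1\}^D$, and let $0<\rho<1$. For all real functions $f$ and $g$ on the cube,

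$$\mathbb E\Big[f(\mathbf u)g(\mathbf v)\prod_{t=1}^D(1+\rho u_tv_t)\Big]\le\|f\|_{1+\rho}\|g\|_{1+\rho},\tag{13}$$

where the norms are taken under the uniform distribution.

*Proof of Proposition 6.* Fix $d\ge2$, $n\ge1$ and $0<\rho<1$. Index both kinds of type by $\{-1,1\}^{dn}$, so that $I=J=2^{dn}$. Set $\mu_j=1/I$, $\lambda_i=2$, $q_i=1$ and

$$R(\mathbf u,\mathbf v)=\prod_{t=1}^{dn}(1+\rho u_tv_t).$$

**A rule with negative points.** Split the coordinates into $n$ blocks of length $d$. Let $s(\mathbf u,\mathbf v)$ be the product, over the blocks, of the squared inner product of $\mathbf u$ and $\mathbf v$ on that block. By Equation (9), this is a $K_0^n$-term rule, where $K_0=1+\binom d2$.

Every row and column of $\mathbf s$ has average $d^n$. Equal queue lengths therefore solve Equation (1), the flow is $\mathbf s/(d^nI^2)$, and every service rate is $1/I$.

Under the probability distribution $R(\mathbf u,\mathbf v)/I^2$, the signs $u_tv_t$ are independent with mean $\rho$. The squared sum of $d$ of them has mean $d+d(d-1)\rho^2$. The reward of the rule is thus

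$$\big(1+(d-1)\rho^2\big)^n.\tag{14}$$

**Bonus-only rules.** Consider a bonus-only $N$-term rule whose service rates are at most $\kappa/I$, where $\kappa\ge1$. By Proposition 2, its flow is a sum of at most $N$ nonzero pools. Write these as $\gamma_kf_k(\mathbf u)g_k(\mathbf v)/I^2$, where $f_k,g_k\ge0$ have mean one, $\gamma_k>0$ and $\sum_k\gamma_k=1$.

The row and column sums force $f_k\le\kappa/\gamma_k$ and $g_k\le1/\gamma_k$. A nonnegative function of mean one satisfies $\mathbb Ef^{1+\rho}\le\|f\|_\infty^\rho$. With $\tau=\rho/(1+\rho)<1/2$, it follows that $\|f_k\|_{1+\rho}\le(\kappa/\gamma_k)^\tau$ and $\|g_k\|_{1+\rho}\le\gamma_k^{-\tau}$. By Equation (13) and concavity, the reward is at most

$$\kappa^\tau\sum_k\gamma_k^{1-2\tau}\le(\kappa N^2)^\tau\le(\kappa N^2)^\rho.\tag{15}$$

Taking $\kappa=1$ gives $z_N^+\le N^{2\rho}$.

**Part 1.** Take $n=1$ and $\rho=1/\ln N$, and let $d$ be the largest integer with $1+\binom d2\le K$. Then $d\ge2$ and $d(d+1)/2\ge K$, so for $K\ge3$,

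$$d-1\ge\sqrt{2K}-\tfrac32\ge\tfrac12\sqrt K.$$

Equations (14) and (15) give $z_K\ge\sqrt K/(2\ln^2N)$ and $z_N^+\le e^2$. The claim follows because $2e^2<15$.

**Part 2.** Take $\rho=\epsilon/4$, and fix $d\ge2$ large enough that $1+(d-1)\rho^2\ge d^{1-\epsilon}$. For any $n\ge1$, put $K=K_0^n$. Since $K_0\le d^2$, Equation (14) gives $z_K\ge K^{(1-\epsilon)/2}$. Equation (15) gives $z_K^+\le K^{\epsilon/2}$, so the ratio is at least $K^{1/2-\epsilon}$. Finally, $K_0\ge2$ implies $I=2^{dn}\le K^d$. □

## References

Altschuler, J., Weed, J., & Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, *30*.

Bertsimas, D., Farias, V. F., & Trichakis, N. (2013). Fairness, efficiency, and flexibility in organ allocation for kidney transplantation. *Operations Research*, *61*(1), 73–87.

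Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, *20*(2), 335–402.

Cornuéjols, G., Fisher, M. L., & Nemhauser, G. L. (1977). Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, *23*(8), 789–810.

Dall'Arno, M., Brandsen, S., Tosini, A., Buscemi, F., & Vedral, V. (2017). No-hypersignaling principle. *Physical Review Letters*, *119*, 020401.

Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research*, *46*(4), 1479–1489.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, *45*(4), 634–652.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, *62*(2), Article 17.

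Forrow, A., Hütter, J.-C., Nitzan, M., Rigollet, P., Schiebinger, G., & Weed, J. (2019). Statistical optimal transport via factored couplings. *Proceedings of AISTATS*. arXiv:1806.07348.

Frenkel, P. E. (2022). Classical simulations of communication channels. *Quantum*, *6*, 751. arXiv:2101.10985.

Gilmour, S., Jaillet, P., & Trichakis, N. (n.d.). *Allocating scarce resources using scoring rules: Modelling and optimization*. Manuscript, Operations Research Center, MIT.

Halmos, P., Liu, X., Gold, J., & Raphael, B. J. (2024). Low-rank optimal transport through factor relaxation with latent coupling. arXiv:2411.10555.

Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, *12*, 363–366.

Lavi, Y. (2026). Vector packing and sharp bounds for matrices of bounded rank. arXiv:2612.02539.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

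Scetbon, M., & Cuturi, M. (2022). Low-rank optimal transport: Approximation, statistics and debiasing. arXiv:2205.12365.

Scetbon, M., Cuturi, M., & Peyré, G. (2021). Low-rank Sinkhorn factorization. arXiv:2103.04737.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, *43*(3), 441–466.
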